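# Generalized Lyapunov exponents of isotropic Gaussian systems and the shape of the noise correlator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems driven by a traceless, isotropic, stationary Gaussian matrix process with intensity $\sigma^2$, correlation time $\tau$ and continuous integrable correlators. If the strain spectrum has a non-degenerate global maximum at zero frequency, we find the generalized Lyapunov exponents $w(\eta)$ with error $o(1/\tau)$ as $\sigma^2\tau|\eta|^2\to\infty$, for any fixed ordered direction of $\eta$. The answer is an explicit integral over the strain and vorticity spectra. It shows that the white-noise formula, which has been proposed for all $\tau$, fails at orders $|\eta|\sim1/(\sigma^2\tau)$. If the strain spectrum is convex in the squared frequency and the vorticity spectrum is a known multiple of it, the exponents at small intensities determine the entire correlator. For arbitrary spectra, we prove that white noise of the peak intensity gives an upper bound whenever each difference $\eta_k-\eta_{k+1}$ is zero or at least two.

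## I. Introduction

The stretching of lines and surfaces by a random flow, which governs passive scalar decay and the kinematic dynamo [1], is described by the equation

$$\partial_tQ=A(t)Q,\qquad Q(0)=1. \tag{1}$$

Here $A(t)$ is a stationary, statistically isotropic process with continuous paths in real $d\times d$ matrices, $d\ge2$. Put $E_k=\|Qe_1\wedge\dots\wedge Qe_k\|$, $E_0=1$ and $D_k=E_k/E_{k-1}$. The generalized Lyapunov exponents (GLE) are

$$w(\eta)=\lim_{T\to\infty}\frac1T\ln\langle D^\eta(T)\rangle,\qquad D^\eta=D_1^{\eta_1}\cdots D_d^{\eta_d}. \tag{2}$$

Existence of the limit will not be needed: every statement about $w$ holds for both the upper and the lower limit.

We take $A$ Gaussian with zero mean. Its trace is then independent of the rest and only multiplies $Q$ by a scalar, so we assume $\operatorname{tr}A=0$. Then $\det Q=1$, and we normalize $\sum\eta_k=0$. We call $\eta$ *ordered* if $\eta_1\ge\dots\ge\eta_d$.

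By isotropy, the symmetric part $S$ of $A$ (the strain) and its antisymmetric part $\Omega$ (the vorticity) are independent. Their coordinates in orthonormal bases for $X\cdot Y=\operatorname{tr}XY^T$ are independent processes, with respective correlators

$$\frac{\sigma^2}{\tau}\Phi\Big(\frac t\tau\Big),\qquad \frac{\sigma^2}{\tau}\Psi\Big(\frac t\tau\Big). \tag{3}$$

Throughout, $\Phi$ and $\Psi$ are continuous and integrable, and $\int\Phi=1$. Their Fourier transforms $\phi,\psi\ge0$ are even, bounded and integrable. The Kubo number is $K=\sigma^2\tau$.

For $\delta$-correlated noise the GLE are well known [1, 2]:

$$w_\delta(\eta)=\sigma^2\Big(\frac12|\eta|^2+\eta_0\cdot\eta\Big),\qquad \eta_0\cdot\eta=\frac12\sum_{i<j}(\eta_i-\eta_j). \tag{4}$$

Il'yn, Sirota and Zybin [3] and Il'yn, Kopyev, Sirota and Zybin [4] argued by a saddle-point calculation that (4) remains exact at finite $\tau$. The GLE would then depend on the correlators only through $\int\Phi$.

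It is not new that the correlation time can matter. Fast and slow planar flows were analysed in [5], first-order corrections to the Lyapunov spectrum in [6], and telegraph noise in [7]. High-order moments of products of independent matrices were studied in [8]. I know of no formula for the GLE with a general correlator.

Here we ask the question opposite to that of [4]: *how much of the correlator can be recovered from the GLE?* To answer it, we show that the saddle point of [4] does control high moments, and calculate the fluctuations around it. The block argument is in the spirit of rigorous spin-wave theory [9], and the determinants are of Szegő–Kac type [10]. The use of subharmonicity for matrix products goes back to Herman [11].

### A. Iwasawa decomposition

As in [4], write $Q=RDZ$, with $R$ orthogonal, $D=\operatorname{diag}(D_k)$, and $Z$ upper triangular with unit diagonal. In terms of $X=R^TAR$, Eq. (1) gives

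$$\partial_t\ln D_k=X_{kk},\qquad \partial_tR=R\theta,\qquad \theta_{ji}=-\theta_{ij}=X_{ji}\quad(i<j). \tag{5}$$

### B. Results

The main assumption is that, for some $c_0\in(0,1]$,

$$1-\phi(\omega)\ge c_0\frac{\omega^2}{1+\omega^2}. \tag{6}$$

It holds, for example, for every $\Phi\ge0$. Define

$$F(\gamma)=\frac1{4\pi}\int_{-\infty}^{\infty}\ln\frac{\omega^2+\gamma^2}{\omega^2+\gamma^2\,(1-\phi(\omega))(1+\psi(\omega))}\,d\omega. \tag{7}$$

The integrand lies between the integrable functions $-\ln(1+\psi)$ and $-\ln(1-\phi)$. Thus $F$ is bounded and continuous on $[0,\infty]$.

**Theorem 1.** *Assume (6), and fix $\Phi$, $\Psi$ and an ordered unit vector $\nu$ with $\sum\nu_k=0$. For $\eta=|\eta|\nu$,*

$$w(\eta)=\frac{\sigma^2}2|\eta|^2+\frac1\tau\Big[\sum_{i<j}F\big(K(\eta_i-\eta_j)\big)+o(1)\Big] \tag{8}$$

*as $K|\eta|^2\to\infty$, uniformly in $K>0$.*

This covers high moments of a fixed noise, fixed moments of a strong noise, and the crossover $K\to0$, $|\eta|\sim1/K$. For comparison with (4), note that

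$$F(\gamma)=\frac\gamma2-\frac1{4\pi}\int\ln\big(1+\gamma^2q(\omega)\big)\,d\omega,\qquad q=\frac{(1-\phi)(1+\psi)}{\omega^2}. \tag{9}$$

The first term reproduces (4), and the second carries the shape of the correlators.

Let $w_1(p)$ be the growth rate of $\langle|Qe_1|^p\rangle$. In the next statement, $\tau$ is absorbed into $\Phi$ and $\Psi$.

**Theorem 2.** *Under (6), the functions $w_1(p)$, $p>0$, given for a sequence of intensities $\sigma^2\to0$, determine the Lebesgue measure of $\{\omega:q(\omega)>u\}$ for every $u>0$. Within the class where $\phi$ is a convex function of $\omega^2$ and $\psi=r\phi$ with a given $r\ge0$, they determine $\Phi$ completely.*

This class satisfies (6) and contains all mixtures of exponential and Gaussian-shaped correlators. The Gaussian model of [4] has $\psi=r\phi$, with $\sigma^2=b+c$ and $r=(b-c)/(b+c)$ in the notation used there.

The third result requires neither (6) nor any limit.

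**Theorem 3.** *Put $\sigma_*^2=\sigma^2\max\phi$. For every ordered $\eta$ and every $T>0$,*

$$\frac1T\ln\langle D^\eta(T)\rangle\le\sigma_*^2\Big(\frac12|\eta|^2+\eta_0\cdot\eta+e(\eta)\Big). \tag{10}$$

*Here $0\le e(\eta)\le d/8$, and $e(\eta)=0$ if each $\eta_k-\eta_{k+1}$ is zero or at least $2$. The inequality $w\le w_\delta$ holds for all $\eta$ of the latter kind if and only if $\max\phi=\phi(0)$.*

In the next Section we linearize the motion of the frame $R$. Section III calculates the Gaussian fluctuations, Section IV proves Theorems 1 and 2, and Section V proves Theorem 3.

## II. Equation for the frame

### A. Change of variables

In Sections II–IV we take $\tau$ as the unit of time and put

$$N=\sigma|\eta|,\qquad \kappa=\sigma^2|\eta|,\qquad x=A/\sigma=s+a,$$

where $s$ and $a$ are the symmetric and antisymmetric parts of $x$. The law of $x$ is fixed. We must show that

$$w=\tfrac12N^2+\mathcal F+o(1),\qquad \mathcal F=\sum_{i<j}F\big(\kappa(\nu_i-\nu_j)\big),$$

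as $N\to\infty$, uniformly in $\kappa>0$. Constants $C$ depend only on $d,\nu,\Phi,\Psi$ and on any parameters shown as subscripts. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2[0,T]$.

Identify $\nu$ with the diagonal matrix and set $H=R\nu R^T$. Then $|H|=1$, and (5) gives

$$\ln D^\eta(T)=N(H,s)=\tfrac12N^2T+\tfrac12\|s\|^2-\tfrac12\|s-NH\|^2. \tag{11}$$

Let $\Pi X$ be the symmetric matrix whose $(i,j)$ and $(j,i)$ entries equal $X_{ji}$ if $\nu_i>\nu_j$, and vanish if $\nu_i=\nu_j$. On symmetric matrices, $\Pi$ is the orthogonal projection onto the tangent space at $\nu$ of the orbit $\{R\nu R^T\}$. Let $\Delta$ multiply the $(i,j)$ entry by $|\nu_i-\nu_j|$. Since $[\theta,\nu]=\Delta\Pi X$,

$$\partial_tH=V(H)A,\qquad V(H)A:=R\,\big(\Delta\Pi(R^TAR)\big)R^T. \tag{12}$$

The map $\Delta\Pi$ commutes with conjugation by the stabilizer of $\nu$. Hence $V$ is a smooth function of $H$ alone, and (12) is covariant under constant rotations. Also $V(H)H=0$.

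### B. Linearization

Put $v=N(H-\nu)$ and $y=x-N\nu$. Eq. (12) becomes $\partial_tv=\kappa V(H)(y-v)$. The orbit is a compact smooth manifold, so everywhere on it

$$|V(H)-\Delta\Pi|\le C|v|/N,\qquad |v-\Pi v|\le C|v|^2/N.$$

Introduce the causal operator

$$(Gy)(t)=\int_0^t\kappa\Delta e^{-\kappa\Delta(t-t')}\Pi y(t')\,dt'.$$

Its kernel has $L^1$ norm bounded independently of $\kappa$, and $Gy=Gx$. Applying Duhamel's formula to $\Pi v$, we get

$$v=e^{-\kappa\Delta t}\Pi v(0)+Gx+\varrho,\qquad \|\varrho\|_{L^p}\le\frac CN\big\||v|(|y|+|v|)\big\|_{L^p},\quad p=1,\infty. \tag{13}$$

This holds on any time interval, with time counted from its left end.

In particular, suppose that $v(0)=0$ and $\sup|y|\le M$, with $M/N$ small enough. Then (13) and the continuity of $\sup_{[0,t]}|v|$ in $t$ give

$$\sup|v|\le CM,\qquad \sup|v-Gx|\le CM^2/N. \tag{14}$$

## III. Gaussian fluctuations

Let $\mathcal C=\mathcal C_s\oplus\mathcal C_a$ be the covariance operator of $x$ on $[0,T]$, and let $Px=s$. By (6), $\mathcal C_s\le1$. For a bounded symmetric operator $U$ with $\mathcal C^{1/2}U\mathcal C^{1/2}<1$,

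$$\mathcal Z(U):=\big\langle e^{(x,Ux)/2}\big\rangle=\det\big(1-\mathcal C^{1/2}U\mathcal C^{1/2}\big)^{-1/2}.$$

The Gaussian measure weighted by $e^{(x,Ux)/2}$ has covariance

$$\Gamma(U)=\mathcal C^{1/2}\big(1-\mathcal C^{1/2}U\mathcal C^{1/2}\big)^{-1}\mathcal C^{1/2},$$

which increases with $U$.

Substituting $Gx$ for $v$ in (11) produces the quadratic form $\|s\|^2-\|s-Gx\|^2$. We need a regularized version of it:

$$U_{m,\epsilon}=(1-m)P+\epsilon-(1-\epsilon)L^*L,\qquad L=J_\epsilon(P-G). \tag{15}$$

Here $J_\epsilon$ is the causal convolution with $\epsilon^{-1}e^{-t/\epsilon}$, and $J_0=1$. We always take

$$0<m<1,\qquad 0\le\epsilon\le\tfrac12\min(m,c_0),\qquad \epsilon\max\psi\le\tfrac12.$$

Then $\mathcal C^{1/2}U_{m,\epsilon}\mathcal C^{1/2}\le1-m/2$. The following two facts are proved in the Appendix, for fixed $m$ and $\epsilon$.

**(a)** As $T\to\infty$, uniformly in $\kappa$,

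$$\frac1T\ln\mathcal Z(U_{m,\epsilon})\to f(m,\epsilon):=-\frac1{4\pi}\int\ln\det\big(1-\hat{\mathcal C}\,\hat U_{m,\epsilon}\big)\,d\omega,$$

where hats denote Fourier symbols.

**(b)** Split $[0,T]$ into blocks $b$ of length $\ell$. Let $U=\bigoplus U_b$, where the $U_b$ are uniformly bounded and $U_b\le(1-m)P+\epsilon$. Then $\ln\mathcal Z(U)=\sum_b\ln\mathcal Z(U_b)+T\,o(1)$ as $\ell\to\infty$, uniformly in $T$ and in the $U_b$.

We now calculate $f(m,0)$. For a pair with $\nu_i>\nu_j$, put $\gamma=\kappa(\nu_i-\nu_j)$ and $g=\gamma/(\gamma+i\omega)$. On the corresponding two coordinates of $s$ and $a$, the symbol of $\mathcal C$ is $\operatorname{diag}(\phi,\psi)$, and that of $P-G$ is the row $(1-g,\,-g)$. This pair contributes the determinant

$$(1-\phi+m\phi)(1+\psi|g|^2)+\phi|1-g|^2.$$

At $m=0$ it equals

$$\frac{\omega^2+\gamma^2(1-\phi)(1+\psi)}{\omega^2+\gamma^2}.$$

Each remaining coordinate of $s$ contributes $1+m\phi$, and each remaining coordinate of $a$ contributes $1$.

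The ratio of any of these factors to its value at $m=0$ lies between $1$ and $1+m\phi/(1-\phi)$. The logarithm of this bound is integrable by (6). Also, the integrands of $f(m,\epsilon)$ and $f(m,0)$ differ by at most $C_m(\phi+\psi)(\epsilon+\min(1,\epsilon^2\omega^2))$. By dominated convergence,

$$\lim_{m\to0}\ \sup_\kappa|f(m,0)-\mathcal F|=0,\qquad \lim_{\epsilon\to0}\ \sup_\kappa|f(m,\epsilon)-f(m,0)|=0. \tag{16}$$

## IV. Asymptotics of the GLE

### A. Lower bound

Since $|N\nu+v|=N$, we have $N\nu\cdot v=-|v|^2/2$. So (11) can also be written as

$$N(H,s)=N^2T+N(\nu,y)+(v,y)-\tfrac12\|v\|^2. \tag{17}$$

Let $I=[-\sqrt T,T+\sqrt T]$ and $Y=N\int_I\nu\cdot s\,dt$. For any nonnegative functional $\mathcal G$, the Cameron–Martin formula gives

$$\langle\mathcal G[x]\rangle=\big\langle\mathcal G[x+N\chi\nu]\,e^{-Y-\langle Y^2\rangle/2}\big\rangle,\qquad \chi(t)=\int_I\Phi(t-t')\,dt'. \tag{18}$$

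As $T\to\infty$, $\chi\to1$ uniformly on $[0,T]$, and $\langle Y^2\rangle=N^2T+o(T)$.

Apply (18) to $D^\eta$, and keep only the event

$$\mathcal B=\Big\{\sup_{[0,T]}|x|\le M\Big\},\qquad M=N^{1/4}.$$

After the shift, $y=x+N(\chi-1)\nu$. By (14) and (17), the total exponent on $\mathcal B$ is

$$\tfrac12N^2T+\big[N(\nu,x)-Y\big]+\tfrac12\|s\|^2-\tfrac12\|s-Gx\|^2+O(TM^3/N)+o(T).$$

The square bracket is odd in $x$, while $\mathcal B$ and the quadratic terms are even. Since $\cosh\ge1$, the bracket can be dropped in a lower bound. The quadratic terms are at least $\frac12(x,U_{m,0}x)$. Therefore

$$\langle D^\eta\rangle\ge e^{N^2T/2-CTN^{-1/4}-o(T)}\,\mathcal Z(U_{m,0})\,\widetilde{\mathbb P}(\mathcal B),$$

where $\widetilde{\mathbb P}$ is the centered Gaussian measure with covariance $\Gamma(U_{m,0})\le\mathcal C/m$.

We use two properties of centered Gaussian measures. Increasing the covariance decreases the measure of a symmetric convex set [12]. The measure of an intersection of such sets is at least the product of their measures [13]. Together they give

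$$\widetilde{\mathbb P}(\mathcal B)\ge p_N^{T+1},\qquad p_N=\mathbb P\Big(\sup_{[0,1]}|x|\le M\sqrt m\Big).$$

Thus $w\ge\frac12N^2+f(m,0)+\ln p_N-CN^{-1/4}$. Let $N\to\infty$, so that $p_N\to1$, and then let $m\to0$. By (16), this proves the lower bound in (8).

### B. Upper bound

Now all histories must be counted, including those in which the frame wanders over the whole orbit. Fix $m$ and $\epsilon>0$, and take $N$ large. For large $T$, split $[0,T]$ into equal blocks of length $\ell\in[\ln^2N,\,2\ln^2N]$.

*Variation inside a block.* Let $\mathcal N=\bigoplus_b\big(1-(1-\partial_b^2)^{-1}\big)$, where $\partial_b^2$ is the Neumann Laplacian of block $b$. On each block its eigenvalues are $k^2/(1+k^2)$, with $k=\pi j/\ell$, $j=0,1,\dots$. On the whole line,

$$\big(u,(1-\partial_t^2)^{-1}u\big)=\sup_z\big[2(u,z)-\|z\|^2-\|\partial_tz\|^2\big].$$

The supremum can only grow if $z$ may jump at the ends of the blocks. Hence (6) implies

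$$\mathcal C_s\le1-c_0\mathcal N\le(1+c_0\mathcal N)^{-1}. \tag{19}$$

Define the energy of a block and an auxiliary operator by

$$\mathcal E_b=\|s-NH\|_b^2+(s,\mathcal Ns)_b+\|a\|_b^2,$$

$$W=(1+\epsilon\mathcal N-N^{-3})P+\epsilon(1-P).$$

By (19), $\mathcal C^{1/2}W\mathcal C^{1/2}<1$. Since $\|s\|_b^2\le2\mathcal E_b+2N^2\ell$, we have $N^{-3}\|s\|_b^2\le\epsilon\mathcal E_b/2+1$ for large $N$. It follows that

$$\|s\|^2-\|s-NH\|^2\le(x,Wx)-\sum_b\Big[(1-\epsilon)\|s-NH\|_b^2+\frac\epsilon2\mathcal E_b-1\Big]. \tag{20}$$

*Good blocks.* Call a block good if $\mathcal E_b\le\ell^2$, and bad otherwise. Let $\bar s$ be the mean of $s$ over a good block. The spectral gap of $\mathcal N$ gives $\|s-\bar s\|_b\le C\ell^2$, and hence $\|NH-\bar s\|_b\le C\ell^2$. So at some time $t_*$ in the block, $|NH(t_*)-\bar s|\le C\ell^{3/2}$.

From a fixed $N^{-1}$-net of $O(d)$, choose $O_b$ closest to $R(t_*)$. Replace $x,H$ on this block by $O_b^TxO_b$, $O_b^THO_b$. In the rotated variables,

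$$\|y\|_b+\|v\|_b\le C\ell^2.$$

By (13), $\|\varrho\|_{L^1}\le C\ell^4/N$.

Next, approximate the initial value $\Pi v(0)$ by a point $v_b$ of a fixed $N^{-1}$-net of the ball of radius $2N$ in the range of $\Pi$. Then

$$s-NH=(P-G)x-N\nu-e^{-\kappa\Delta t}v_b+\varrho',\qquad \|\varrho'\|_{L^1}\le C\ell^4/N.$$

The operator $J_\epsilon$ is a contraction of $L^2$ and maps $L^1$ to $L^2$ with norm at most $\epsilon^{-1/2}$. Apply it to the last identity and use $\|s-NH\|_b\le\ell$. For large $N$ we obtain

$$\|s-NH\|_b^2\ge\|L_bx-z_b\|_b^2-1. \tag{21}$$

Here $L_b$ is the operator $L$ of (15) on the block, composed with the rotation. The function $z_b$ depends on the realization only through $v_b$.

*Summation over labels.* Label each good block by $(O_b,v_b)$. Give each bad block the label "bad", and put $L_b=0$, $z_b=0$ there. There are at most $N^{CT/\ell}$ labelings. By (11), (20) and (21),

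$$\langle D^\eta\rangle\le e^{N^2T/2+T/\ell}\sum_{\rm labelings}e^{-\epsilon\ell^2n_{\rm bad}/4}\Big\langle\exp\Big[\frac12(x,Wx)-\frac{1-\epsilon}2\sum_b\|L_bx-z_b\|_b^2\Big]\Big\rangle. \tag{22}$$

Each average on the right is an unrestricted Gaussian integral. By completing the square, it equals $\mathcal Z(\widetilde U)e^\mu$, where

$$\widetilde U=W-(1-\epsilon)\bigoplus_bL_b^*L_b,$$

and $\mu$ is the maximum over $u$ of the exponent at $x=\mathcal C^{1/2}u$ minus $\|u\|^2/2$. Since $\mathcal C^{1/2}W\mathcal C^{1/2}\le1$, we have $\mu\le0$.

*Slow modes.* Next we bound the effect of replacing $\widetilde U$ by $\widetilde U-mP$. The difference

$$\ln\mathcal Z(U)-\ln\mathcal Z(U-mP)=\frac12\int_0^m\operatorname{tr}P\,\Gamma(U-m'P)\,dm'$$

increases with $U$. Its value at $\widetilde U$ is therefore at most its value at $W$. The latter is $\frac12\sum_j\ln(1+m/\beta_j)$, where $\beta_j$ are the eigenvalues, in increasing order, of

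$$\mathcal C_s^{-1}-1-\epsilon\mathcal N+N^{-3}.$$

The operator $\mathcal C_s$ is injective because $\phi>0$ near zero and compactly supported functions have analytic Fourier transforms.

By (19), the displayed operator is at least $c_0\mathcal N/2+N^{-3}$. So every $\beta_j\ge N^{-3}$, and for $u\le c_0/4$ at most $CT(\ell^{-1}+\sqrt u)$ of them lie below $u$. The eigenvalues below $c_0/4$ thus contribute at most

$$CT\int_{N^{-3}}^\infty(\ell^{-1}+\sqrt u)\frac{m\,du}{u(u+m)}\le CT\Big(\frac1{\ln N}+\sqrt m\Big).$$

The same operator is at least $\mathcal C_s^{-1}-2$. Hence, for the other eigenvalues, $1/\beta_j$ is at most $1+8/c_0$ times the $j$-th largest eigenvalue of $\mathcal C_s$. They contribute at most $Cm\operatorname{tr}\mathcal C_s\le CmT$. Altogether,

$$\ln\mathcal Z(\widetilde U)\le\ln\mathcal Z(\widetilde U-mP)+CT\big(\sqrt m+1/\ln N\big). \tag{23}$$

*Decoupling of the blocks.* Since $\mathcal N\le1$,

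$$\widetilde U-mP\le\bigoplus_bU_b,\qquad U_b=(1-m)P+\epsilon-(1-\epsilon)L_b^*L_b.$$

Apply (b). By isotropy and (a), a good block contributes $\ell(f(m,\epsilon)+o(1))$, whatever its label. A bad block contributes at most $\ell f(m,\epsilon)+C_m\ell$, and the excess is absorbed by the penalty $\epsilon\ell^2/4$ in (22). The number of labelings adds at most $CT/\ln N$ to the logarithm. We arrive at

$$w\le\tfrac12N^2+f(m,\epsilon)+C\sqrt m+o(1)\qquad(N\to\infty),$$

uniformly in $\kappa$. Let $\epsilon\to0$ and then $m\to0$. By (16), Theorem 1 is proved.

### C. Reconstruction of the correlator

The moment $\langle|Qe_1|^p\rangle$ corresponds to $\eta=(p,0,\dots,0)-(p/d)(1,\dots,1)$. With $\tau=1$ and $p=\gamma/\sigma^2$, Theorem 1 gives

$$F(\gamma)=\lim_{\sigma\to0}\Big[\frac{w_1(\gamma/\sigma^2)}{d-1}-\frac{\gamma^2}{2d\sigma^2}\Big],\qquad\gamma>0. \tag{24}$$

Let $n(u)$ be the measure of $\{q>u\}$. It is right-continuous and at most $Cu^{-1/2}$. By (9),

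$$4\pi\Big(\frac\gamma2-F(\gamma)\Big)=\int_0^\infty\frac{n(u)\,du}{u+\gamma^{-2}}.$$

The right-hand side is a Stieltjes transform, so it determines $n$. This is the first part of Theorem 2.

Now let $\phi$ be convex in $\omega^2$. Since it tends to zero, it is nonincreasing and less than $1$ for $\omega>0$. By convexity, $(1-\phi)/\omega^2$ is also nonincreasing, so (6) holds with $c_0=1-\phi(1)$. If $\psi=r\phi$, then $q$ is even, and continuous and nonincreasing for $\omega>0$. Such a function is determined by $n$. Hence $(1-\phi)(1+r\phi)$ is known at every frequency.

For $r\le1$, this expression is strictly decreasing in $\phi\in[0,1]$, so it determines $\phi$. For $r>1$, it has a single maximum, at $\phi_*=(r-1)/(2r)$. As $\phi$ decreases continuously from $1$ to $0$, we have $\phi>\phi_*$ before the first positive frequency at which this maximum is attained, and $\phi\le\phi_*$ afterwards. This selects the root and proves Theorem 2.

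## V. Moments of finite order

### A. Comparison with white noise

To prove (10), we add a complex noise which can only increase the moment and which makes the real part of the strain white.

Rescale time so that $\sigma_*=1$. For complex unimodular $Q$, put

$$\mathcal D(Q)=\prod_{k<d}E_k(Q)^{\eta_k-\eta_{k+1}},$$

using Hermitian norms. For real $Q$ this is $D^\eta$. Since $\eta$ is ordered, $\ln\mathcal D$ is plurisubharmonic, and hence so is $\mathcal D$. The function $\mathcal D$ is invariant under unitary multiplication on the left. Moreover,

$$\mathcal D(MQ)=\mathcal D(R^*MR)\,\mathcal D(Q),$$

where $R$ is the unitary Iwasawa factor of $Q$.

Divide $[0,T]$ into steps of length $h$, and let $S_j,\Omega_j$ be the integrals of $S,\Omega$ over the steps. The time-ordered product $Q_h=\prod_je^{\Omega_j}e^{S_j}$ converges pathwise to $Q(T)$ as $h\to0$. The covariance of the vector $(S_j)$ is at most $h$ times the identity.

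Take centered Gaussian vectors $(Y_j)$ and $(Y_j')$ of real traceless symmetric matrices, independent of each other and of $A$, each with covariance $h-\operatorname{Cov}(S_j)$. The law of $Y+iY'$ is invariant under multiplication by a phase. The sub-mean value inequality therefore gives

$$\langle\mathcal D(Q_h)\rangle\le\Big\langle\mathcal D\Big(\prod_je^{\Omega_j}e^{B_j+iY_j'}\Big)\Big\rangle,\qquad B_j=S_j+Y_j. \tag{25}$$

The $B_j$ are independent of each other and of $(Y',\Omega)$, and each has covariance $h$.

Consider one step, first with $Y_j'=0$. Put $X=R^*BR$ and $\eta_{ij}=\eta_i-\eta_j$. The quantity $E_k(e^X)^2$ is the $k$-th leading principal minor of $e^{2X}$. Expanding these minors, we find

$$\ln\mathcal D(e^X)=\sum_i\eta_iX_{ii}+\sum_{i<j}\eta_{ij}|X_{ij}|^2+O(|X|^3).$$

Adding a scalar matrix to $B$ does not change the two sums. To average them we may therefore use $\langle B_{kl}B_{mn}\rangle=\frac h2(\delta_{km}\delta_{ln}+\delta_{kn}\delta_{lm})$. This gives

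$$\langle X_{ii}X_{jj}\rangle=\frac h2(\delta_{ij}+p_{ij}),\qquad \langle|X_{ij}|^2\rangle=\frac h2(1+p_{ij}),\qquad p_{ij}=|(R^TR)_{ij}|^2.$$

The matrix $p$ is symmetric and doubly stochastic, so $\sum_{i,j}p_{ij}\eta_i\eta_j=|\eta|^2-\sum_{i<j}p_{ij}\eta_{ij}^2$. Consequently

$$\langle\mathcal D(e^X)\rangle=1+h\Big[\frac12|\eta|^2+\eta_0\cdot\eta+\frac14\sum_{i<j}p_{ij}\eta_{ij}(2-\eta_{ij})\Big]+O(h^{3/2}). \tag{26}$$

Define $e(\eta)$ as the maximum of the last term in the bracket over all symmetric doubly stochastic $p$. It has the properties stated in Theorem 3.

For general $Y'$, the matrix $e^{-iY'}e^{B+iY'}$ is the T-exponential of $B(u)=e^{-iuY'}Be^{iuY'}$ over $0\le u\le1$. Here

$$|B(u)|=|B|,\qquad |B(u)-B|\le2\min(1,|Y'|)\,|B|.$$

Expand in $B$ as before, with constants now depending on $d$ and $\eta$. The linear term has zero mean. The quadratic term changes by at most $C\min(1,|Y'|)|B|^2$. The remainder is at most $C|B|^3e^{C|B|}$, uniformly in $Y'$ and $R$. Thus (26) acquires only the additional error $Ch\min(1,|Y'|)$.

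Average (25) over the $B_j$ successively, starting with the last. We obtain

$$\langle\mathcal D(Q_h)\rangle\le e^{T(|\eta|^2/2+\eta_0\cdot\eta+e(\eta)+C\sqrt h)}\Big\langle e^{Ch\sum_j\min(1,|Y_j'|)}\Big\rangle.$$

The last exponent is bounded by $CT$ and has mean $O(T\sqrt h)$, so the last factor tends to $1$. Fatou's lemma proves (10).

### B. Spectra with a maximum at non-zero frequency

It remains to prove the "only if" part of Theorem 3. Return to the notation of Section II, fix $\sigma$, and suppose that $\phi(\omega_0)>1$.

Let $O(t)$ be the rotation through the angle $\omega_0t/2$ in the plane of $e_1,e_d$. The convolution of $O\nu O^T$ with $\Phi$ equals $O\nu'O^T$, where

$$\nu'=\nu+\tfrac12(\phi(\omega_0)-1)(\nu_1-\nu_d)(e_1e_1^T-e_de_d^T),\qquad \nu\cdot\nu'>1.$$

Make the Cameron–Martin shift associated with $Y=N\int_IO\nu O^T\cdot s\,dt$, and keep the same event $\mathcal B$ as in Section IV A. On this event, $H'=O^THO$ obeys

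$$\partial_tH'=\kappa V(H')(\nu'+o(1)),\qquad H'(0)=\nu.$$

The error is small uniformly on $[0,T]$ when first $T$ and then $|\eta|$ tend to infinity.

The point $\nu$ is a linearly stable zero of the field $V(\cdot)\nu'$: its decay rates are $\nu_i'-\nu_j'>0$, for the pairs with $\nu_i>\nu_j$. Hence $H'=\nu+o(1)$ throughout, and $\ln D^\eta=N^2T(\nu\cdot\nu'+o(1))$.

The shift costs $\langle Y^2\rangle/2=\frac12N^2T\,\nu\cdot\nu'+o(T)$. The factor $e^{-Y}$ is removed by symmetry, and $T^{-1}\ln\mathbb P(\mathcal B)\ge-o(1)$ by [13]. Thus

$$w(\eta)\ge\tfrac12\sigma^2|\eta|^2(\nu\cdot\nu'-o(1)),$$

which exceeds (4) for large $|\eta|$. This completes the proof of Theorem 3.

## VI. Conclusion. Limits of the effective $\delta$-process

Under (6), the linear term of the white-noise formula is replaced in (8) by a sum of bounded functions, one for each pair of axes. Substituting $\omega=\gamma u$ in (9) shows that $F(\gamma)=\gamma/2+o(\gamma)$ as $\gamma\to0$, in agreement with (4). At large $\gamma$ the function saturates, so for a fixed noise and a fixed ordered direction

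$$\lim_{|\eta|\to\infty}\Big[w(\eta)-\frac{\sigma^2}2|\eta|^2\Big]=-\frac{\#\{(i,j):\nu_i>\nu_j\}}{4\pi\tau}\int\ln\big[(1-\phi)(1+\psi)\big]\,d\omega. \tag{27}$$

Therefore no Gaussian $\delta$-process has the same GLE as such a noise. The quadratic term would fix its intensity, and its linear term would then contradict (27). The saddle point in [4] is the right one, but the number of fluctuating modes is proportional to $T$. Their determinant depends on $\eta$ and survives the limit $T\to\infty$.

For example, for exponential correlators, $\Phi(t)=\frac12e^{-|t|}$ and $\Psi=r\Phi$, the integral (7) is elementary:

$$F(\gamma)=1+\frac\gamma2-\frac12\sqrt{2+\gamma^2+2\sqrt{1+(1+r)\gamma^2}},\qquad F(\infty)=1-\frac{\sqrt{1+r}}2.$$

The vorticity, which is absent from (4), lowers $F$ and changes the sign of (27) at $r=3$.

Theorem 1 does not resolve the term containing $F$ when $K|\eta|\to0$, and it says nothing about the ordinary Lyapunov exponents. Whether $e(\eta)$ can be removed from (10) for all ordered $\eta$ remains open. So does the question of whether the GLE at a single intensity determine $\Phi$.

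## Appendix: Calculation of the determinants

We prove statements (a) and (b) of Section III. In both, $\mathcal C^{1/2}U\mathcal C^{1/2}$ has spectrum in a fixed interval $[-C,1-m/2]$ and trace norm at most $CT$. The symbol satisfies the same spectral bound and has trace norm at most $C(\phi+\psi)$. Approximate $-z^{-1}\ln(1-z)$ uniformly by polynomials on this interval. It then suffices to prove the corresponding statements for $\operatorname{tr}(\mathcal CU)^k$, with $k\ge1$ fixed.

**(a)** Expand $(\mathcal CU)^k$ into finitely many products of constant matrices and convolutions truncated to $[0,T]$. The first factor is $\mathcal C$, and the others have kernels $k_1,\dots,k_l$ coming from $\mathcal C$, $G$, $J_\epsilon$ and their adjoints. The trace of such a product, divided by $T$, is

$$\int\operatorname{tr}\Big[\mathcal C\Big(-\sum_it_i\Big)k_1(t_1)\cdots k_l(t_l)\Big]\Big(1-\frac\rho T\Big)_+dt_1\cdots dt_l,$$

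where $\rho\le\sum|t_i|$ is the range of the partial sums of the $t_i$, including zero. Without the last factor, this is $(2\pi)^{-1}$ times the integral of the trace of the product of the symbols.

All kernels have $L^1$ norms bounded uniformly in $\kappa$. So the region where all $|t_i|\le\sqrt T$ gives an error $O(T^{-1/2})$. Suppose instead that some $|t_i|>\sqrt T$.

- If $k_i$ comes from $\mathcal C$ or $J_\epsilon$, its $L^1$ tail tends to zero, and the first factor is bounded.
- If $k_i$ comes from $G$, then $|k_i(t_i)|\le C/|t_i|$ uniformly in $\kappa$. Integrating the first factor over $t_i$ gives $O(T^{-1/2})$.

This proves (a).

**(b)** Let $\mathcal C'$ be the block-diagonal part of $\mathcal C$. Replacing $\mathcal C$ by $\mathcal C'$ turns $\ln\mathcal Z(U)$ into $\sum_b\ln\mathcal Z(U_b)$. In the Hilbert–Schmidt norm, $\|\mathcal C'\|_{HS}^2\le\|\mathcal C\|_{HS}^2\le CT$, and

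$$\|\mathcal C-\mathcal C'\|_{HS}^2\le CT\int\min(1,|t|/\ell)\,(\Phi^2+\Psi^2)\,dt=T\,o(1).$$

For $k=1$ the two traces coincide, because $U$ is block diagonal. For $k\ge2$, replace the factors one at a time. By the Cauchy–Schwarz inequality, the traces differ by at most $C_k\|\mathcal C-\mathcal C'\|_{HS}\|\mathcal C\|_{HS}=T\,o(1)$. This proves (b).

## References

1. G. Falkovich, K. Gawędzki and M. Vergassola, Rev. Mod. Phys. **73**, 913 (2001).
2. Y. Le Jan, Z. Wahrsch. Verw. Gebiete **70**, 609 (1985); C. M. Newman, Commun. Math. Phys. **103**, 121 (1986); A. Gamba and I. Kolokolov, J. Stat. Phys. **85**, 489 (1996).
3. A. S. Il'yn, V. A. Sirota and K. P. Zybin, *Infinite products of random isotropically distributed matrices*, arXiv:1607.03616.
4. A. S. Il'yn, A. V. Kopyev, V. A. Sirota and K. P. Zybin, *Long-term properties of finite-correlation time isotropic stochastic systems*, arXiv:2203.00478.
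5. M. Chertkov, G. Falkovich, I. Kolokolov and V. Lebedev, Phys. Rev. E **51**, 5609 (1995).
6. E. Balkovsky and A. Fouxon, Phys. Rev. E **60**, 4164 (1999), Appendix B.
7. G. Falkovich and M. Martins Afonso, Phys. Rev. E **76**, 026312 (2007).
8. J. Vanneste, Phys. Rev. E **81**, 036701 (2010).
9. M. Biskup, L. Chayes and S. A. Kivelson, Ann. Henri Poincaré **5**, 1181 (2004).
10. M. Kac, Duke Math. J. **21**, 501 (1954).
11. M. R. Herman, Comment. Math. Helv. **58**, 453 (1983).
12. T. W. Anderson, Proc. Amer. Math. Soc. **6**, 170 (1955).
13. T. Royen, Far East J. Theor. Stat. **48**, 139 (2014).
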